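# A Short Convergence Proof for the Reweighted Trace Heuristic

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted trace heuristic looks for a low-rank matrix in a convex set by repeatedly linearizing a log-det objective. Mohan and Fazel's convergence theorem states that its cluster points are stationary and that its steps tend to zero. We give a short, direct proof for any nonempty closed convex set, any fixed regularization parameter $\delta>0$, and any choice of exact solutions to the subproblems. The proof uses Taylor's formula and one explicit feasible point, and it shows that the squared steps are summable. It also closes a gap in the original argument, which treats the objective as strictly concave although the objective does not depend on the matrix being sought. When the set is also semialgebraic, the same estimate and a standard theorem give convergence of the whole sequence.**

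## I. Introduction

### A. Background

Let $C\subseteq\mathbb{R}^{m\times n}$ be nonempty, closed and convex. Many questions in control and system identification ask for an element of $C$ whose rank is as small as possible:

$$\begin{array}{ll}\text{minimize} & \operatorname{rank}(X)\\ \text{subject to} & X\in C.\end{array}\tag{1}$$

Fazel, Hindi and Boyd [4] proposed to embed $X$ in a positive semidefinite block matrix and to penalize the diagonal blocks. For a fixed $\delta>0$, this gives

$$\begin{array}{ll}\text{minimize} & \log\det(Y+\delta I)+\log\det(Z+\delta I)\\ \text{subject to} & \begin{bmatrix}Y&X\\X^T&Z\end{bmatrix}\succeq0,\quad X\in C.\end{array}\tag{2}$$

The *reweighted trace heuristic* (*RTH*) starts from $Y^0,Z^0\succeq0$, usually identity matrices. It takes $(X^{k+1},Y^{k+1},Z^{k+1})$ to be any solution of

$$\begin{array}{ll}\text{minimize} & \operatorname{Tr}(Y^k+\delta I)^{-1}Y+\operatorname{Tr}(Z^k+\delta I)^{-1}Z\\ \text{subject to} & \begin{bmatrix}Y&X\\X^T&Z\end{bmatrix}\succeq0,\quad X\in C.\end{array}\tag{3}$$

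Mohan and Fazel [9] recast (3) as a weighted nuclear norm problem. Their main result [9, Theorem II.2] is that all cluster points of *RTH* are stationary for (2), and that the steps in all three variables tend to zero.

### B. Summary of results

We prove this theorem by bounding each squared step by a constant times the decrease in the objective. For $Y$ and $Z$, the bound comes from Taylor's formula. For $X$, it comes from comparing the new iterate with the midpoint of the last two iterates, after correcting the diagonal blocks of that midpoint.

Summing the bound shows that the steps tend to zero. Stationarity then takes one passage to the limit. There is no argument by contradiction, no extraction of subsequences, and no use of duality or of singular value decompositions. The proof relies on no result from the papers discussed below.

As a separate consequence, we show that the entire sequence converges if $C$ is also semialgebraic. This corollary does use an outside theorem.

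### C. Related work

The proof in [9] bounds a sublevel set and then argues twice by contradiction along subsequences. It relies on strict concavity of the objective in $(X,Y,Z)$, which fails because $X$ does not appear in the objective. Section II-A shows that an additional idea is needed. The vector analogue of the theorem, for reweighted $\ell_1$ minimization, is due to Lobo, Fazel and Boyd [7].

The closest technique is that of Journée, Nesterov, Richtárik and Sepulchre [5, Theorems 1 and 4]. They study repeated linearization for convex maximization, and obtain square-summable steps when the objective or the convex hull of the feasible set is strongly convex. Our estimate for $Y$ and $Z$ and our stationarity argument are instances of their reasoning. They also use the idea of testing optimality at a displaced convex combination of two iterates [5, Proposition 3].

Neither of their strong convexity hypotheses holds for (2), so their theorem does not control $X$. Our contribution is the test point (8) below, which does. We have not found it, or another complete proof of the statement about $X$, in the literature.

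Aktaş and Kroer [1] add the Kurdyka–Łojasiewicz inequality to the strongly convex setting, and Section II-B follows their route. They meet a similar lack of curvature in reweighted $\ell_1$ minimization and resolve it by changing the algorithm. Malek-Mohammadi, Babaie-Zadeh and Skoglund [8, Theorem 3] state a convergence result for the same embedding with affine constraints and bounded surrogates, a class that excludes the logarithm. Step bounds are also known for iteratively reweighted least squares [10], [6], where the subproblem is a strongly convex quadratic in $X$.

## II. Convergence of the reweighted trace heuristic

We identify a triple $(X,Y,Z)$ with its block matrix $M$, and write

$$M=\begin{bmatrix}Y&X\\X^T&Z\end{bmatrix},\qquad A(M)=\begin{bmatrix}Y&0\\0&Z\end{bmatrix}+\delta I,\qquad \bar D=\{M\succeq0: X\in C\}.$$

The objective of (2) is $g(M)=\log\det A(M)$. Its gradient for the inner product $\langle P,Q\rangle=\operatorname{Tr}PQ$ is $A(M)^{-1}$. Let $M_k$ be the $k$th iterate, and set $A_k=A(M_k)$ and $g_k=g(M_k)$. Then (3) reads

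$$M_{k+1}\in\arg\min_{N\in\bar D}\ \langle A_k^{-1},N\rangle.\tag{4}$$

The minimum is attained because $\bar D$ is a nonempty closed subset of the semidefinite cone and $A_k^{-1}\succ0$. Closedness of $C$, which is implicit in [9], is used in the theorem only here and to keep limits feasible.

**Definition II.1.** *A point $M\in\bar D$ is stationary for $g$ over $\bar D$ if $\langle A(M)^{-1},N-M\rangle\ge0$ for all $N\in\bar D$.*

This is the notion used in [9]. Since $\|M\|_F^2=2\|X\|_F^2+\|Y\|_F^2+\|Z\|_F^2$, a bound on the steps of $M_k$ covers all three variables.

**Theorem II.2.** *Let $C$ be nonempty, closed and convex, and let $\delta>0$. For any sequence generated by (3), the iterates are bounded, the limit of each convergent subsequence is stationary for $g$ over $\bar D$, and $\|M_{k+1}-M_k\|_F\to0$. More precisely, with $L=\det(A_1/\delta)$,*

$$\sum_{k\ge1}\|M_{k+1}-M_k\|_F^2\le 8\delta^2L^3\log L.\tag{5}$$

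*Proof:* Dividing $C$ and all iterates by $\delta$, we may assume $\delta=1$. Then $A_k\succeq I$ and $g_k\ge0$. Fix $k\ge1$ and write

$$M_{k+1}-M_k=H+E,$$

where $H=A_{k+1}-A_k$ is block diagonal and $E$ has zero diagonal blocks. Put $\gamma=\langle A_k^{-1},M_k-M_{k+1}\rangle=-\langle A_k^{-1},H\rangle$. By (4), $\gamma\ge0$.

*The diagonal blocks.* Taylor's formula for $t\mapsto\log\det(A_k+tH)$ gives a matrix $B$ on the segment from $A_k$ to $A_{k+1}$ with

$$g_k-g_{k+1}=\gamma+\tfrac12\|B^{-1/2}HB^{-1/2}\|_F^2.$$

So $g_k$ is nonincreasing, and $1+\operatorname{Tr}M_j\le\det A_j\le L$ for all $j\ge1$. Hence $M_j$, $A_j$ and $B$ are all $\preceq LI$. The iterates are therefore bounded, and

$$g_k-g_{k+1}\ge\gamma+\frac{\|H\|_F^2}{2L^2}.\tag{6}$$

*The off-diagonal block.* Apply $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$ to $Ev=M_{k+1}v-M_kv-Hv$ for every vector $v$. Since $M_j^2\preceq LM_j$, we obtain

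$$E^2\preceq3(M_{k+1}^2+M_k^2+H^2)\preceq3L(M_{k+1}+M_k)+3H^2.\tag{7}$$

This says that the matrix

$$N=\frac{M_k+M_{k+1}}2+\frac{3H^2-E^2}{6L}\tag{8}$$

is positive semidefinite. *Both $H^2$ and $E^2$ are block diagonal*, so the upper right block of $N$ is $(X^k+X^{k+1})/2\in C$. Thus $N\in\bar D$. By (4) and $L^{-1}I\preceq A_k^{-1}\preceq I$,

$$0\le6L\,\langle A_k^{-1},N-M_{k+1}\rangle\le3L\gamma+3\|H\|_F^2-\frac{\|E\|_F^2}{L}.$$

Combining this with (6) and $L\ge1$ gives

$$\|M_{k+1}-M_k\|_F^2=\|H\|_F^2+\|E\|_F^2\le3L^2\gamma+4L\|H\|_F^2\le8L^3(g_k-g_{k+1}).\tag{9}$$

Since $g_1=\log L$ and $g_k\ge0$, summing over $k$ proves (5).

*Stationarity.* For any $P\in\bar D$, (4) and (6) give

$$\langle A_k^{-1},P-M_k\rangle\ge-\gamma\ge g_{k+1}-g_k.$$

The right side tends to zero because $g_k$ converges. Along a subsequence with limit $M_*\in\bar D$, the left side tends to $\langle A(M_*)^{-1},P-M_*\rangle$, which is therefore nonnegative. ∎

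### A. The role of convexity

The proof uses convexity of $C$ once, to place $(X^k+X^{k+1})/2$ in $C$. This use cannot be avoided. Take $m=n=1$, $C=\{-1,1\}$ and $Y^0=Z^0=1$. Problem (3) then minimizes $(Y+Z)/(1+\delta)$ over $Y,Z\ge0$ with $YZ\ge1$, and both $(1,1,1)$ and $(-1,1,1)$ solve it. So

$$(X^k,Y^k,Z^k)=((-1)^k,1,1)$$

is a valid run of the heuristic, and its steps do not tend to zero.

The argument printed in [9] never uses convexity of $C$, so it cannot by itself give the statement about $X$. The strict descent that it needs is nevertheless true for convex $C$, as (9) shows.

### B. Convergence of the whole sequence

Inequality (9) is the sufficient decrease condition in the following theorem of Attouch, Bolte and Svaiter [2, Theorem 2.9]. We state it for semialgebraic functions, which have the required Kurdyka–Łojasiewicz property (see [2], [3]). Here $\partial$ denotes the limiting subdifferential.

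> Let $F$ be a proper semialgebraic function from a Euclidean space to $\mathbb{R}\cup\{+\infty\}$, whose domain is closed and which is continuous on that domain. Let $(x_k)$ be a bounded sequence in the domain. Suppose there are $a,b>0$ such that, for every $k$,
>
> (i) $F(x_k)-F(x_{k+1})\ge a\|x_{k+1}-x_k\|^2$, and
>
> (ii) some $w\in\partial F(x_{k+1})$ satisfies $\|w\|\le b\|x_{k+1}-x_k\|$.
>
> Then $\sum_k\|x_{k+1}-x_k\|<\infty$.

**Corollary II.3.** *In the setting of Theorem II.2, suppose that $C$ is also semialgebraic. Then $\sum_{k\ge1}\|M_{k+1}-M_k\|_F<\infty$, and $M_k$ converges to a stationary point of $g$ over $\bar D$.*

*Proof:* Take $\delta=1$. Let $F$ equal the polynomial $\det A(M)=e^{g(M)}$ on $\bar D$, and $+\infty$ elsewhere. Then $F$ is semialgebraic. Since $g_k\ge g_{k+1}\ge0$, we have $e^{g_k}-e^{g_{k+1}}\ge g_k-g_{k+1}$, so (9) gives (i).

By (4), $-A_k^{-1}$ lies in the normal cone of $\bar D$ at $M_{k+1}$. Hence $\partial F(M_{k+1})$ contains

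$$w=(\det A_{k+1})(A_{k+1}^{-1}-A_k^{-1})=-(\det A_{k+1})\,A_{k+1}^{-1}HA_k^{-1}.$$

This matrix satisfies $\|w\|_F\le L\|H\|_F\le L\|M_{k+1}-M_k\|_F$, which is (ii). The steps are therefore summable, so the sequence converges. Its limit is stationary by Theorem II.2. ∎

The corollary covers every nonempty set $C$ described by finitely many affine equations, convex quadratic inequalities and linear matrix inequalities.

## III. Conclusions

For a closed convex constraint set and fixed $\delta>0$, the convergence theorem for *RTH* follows from two estimates. The curvature of $\log\det$ controls the steps in $Y$ and $Z$. A step in $X$ has a block diagonal square, which allows us to lower the diagonal blocks of the midpoint while staying feasible, and optimality then controls that step as well. As in [9], the conclusions concern stationarity and do not assert that a matrix of minimum rank is found.
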